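\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ones}{\underline{1}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\bF}{\bar F}

\begin{document}
\title{Equilibrium Joining and Reneging Strategies\\
for Unobservable Queues in Random Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equilibrium Reneging Strategies for Queues in Random Environment}
\institute{}
\maketitle

\begin{abstract}
We analyse a first-come first-served M/M/1-type queue in a finite Markovian environment. Customers have linear waiting costs, observe nothing before their service is completed, and may leave at any time. For any number of phases an equilibrium exists, and its throughput has a lower bound that does not depend on the speed of the environment. For two phases with a common arrival rate and different service rates, we prove that the equilibrium is unique, for all switching rates and every distribution of costs and rewards. If, in addition, the customers are identical and some but not all of them balk, then the offered sojourn time is exactly exponential up to the largest patience, and the throughput equals that of the averaged M/M/1 queue. Thus, reneging removes the entire loss of throughput caused by the fluctuations. For an unreliable server this equilibrium is given in closed form.
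\end{abstract}

\section{Introduction}

Our model is a single-server first-come first-served (FCFS) queue driven by an irreducible Markov chain $E(t)$ with finitely many phases, generator $A$ and stationary distribution $\pi$. In phase $i$, customers arrive at rate $\lambda_i>0$ and the server works at rate $\mu_i\ge0$. The mean rates are $\bar\lambda$ and $\bar\mu>0$. A customer pays $c_w>0$ per unit of time in the system and receives $R>0$ when the service is completed. Only the ratio $\gamma=c_w/R$, which we call the type, affects decisions. Types are i.i.d.\ with an arbitrary distribution function $\Phi$.

Customers know the parameters, but they see neither the phase, nor the queue, nor the start of their own service. They may leave whenever they wish. Hence, a strategy is a \emph{patience} $\tau\in[0,\infty]$: the customer balks if $\tau=0$, and reneges after waiting $\tau$ if $0<\tau<\infty$.

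The two-phase queue goes back to Yechiali and Naor \cite{YN}. Avrachenkov and Yechiali \cite{AY} analyse its joining game under four levels of information. They exclude reneging, while noting that it may be useful when the service slows down. In their fully unobservable case the equilibrium is found in two limits, of rapid oscillations and of very slow transitions. In the first limit, as in the model of Edelson and Hildebrand \cite{EH}, a mixed equilibrium has throughput $\bar\mu-\gamma$. Here we allow reneging and take no limit. A waiting customer then learns from the elapsed time about both the phase and the queue, and what is learned depends on the patience of everyone else. We prove the following.
\begin{enumerate}
\item[(a)] For any number of phases, an equilibrium exists. With a constant arrival rate $\lambda$, every equilibrium has throughput at least $\sum_i\pi_i\min\{\lambda\Phi(\gamma),\mu_i-\gamma\}$, for every $\gamma>0$ (Theorem~\ref{thm:bound}).
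\item[(b)] Let the arrival rate be constant, the service rate non-constant, and the support of $\Phi$ a point or an interval. If some but not all customers balk, then some renege (Theorem~\ref{thm:renege}).
\item[(c)] For two phases with $\lambda_1=\lambda_2$ and $\mu_1\ne\mu_2$, the equilibrium is unique for every $\Phi$ and all switching rates, and the offered sojourn time has a nonincreasing hazard rate (Proposition~\ref{prop:dfr} and Theorem~\ref{thm:unique}).
\item[(d)] In the setting of (c), let the customers be identical, with some but not all of them balking. Then this hazard rate equals $\gamma$ up to the largest patience, and the throughput is \emph{exactly} $\bar\mu-\gamma$ at all switching rates (Theorem~\ref{thm:identical}). Without reneging, the throughput of the same system can be zero.
\end{enumerate}

The closest earlier work is that of Mandelbaum and Shimkin \cite{MS}, from which we take the description of best responses by a hazard rate. They show that in an invisible M/M/$m$ queue with linear costs a rational customer leaves either at once or never. They obtain a unique equilibrium with reneging by adding an individual fault state, in which a customer is never served. Reneging also results from nonlinear costs or deteriorating rewards \cite{HH95,HR,SM}. In our model the costs are linear and the uncertainty is a fluctuating state shared by all customers. Reneging under uncertainty about the server is studied for observable queues in \cite{CT,SK}, and the value of reneging under vacations or failures in \cite{ELM}. Che and Tercieux \cite{Che} show that in regular birth-and-death queues the passage of time is good news for an uninformed FCFS customer. Result (c) shows that a hidden environment reverses this. A general reference on queueing games is \cite{HH}.

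\section{General case: any number of phases}

Let $\lambda(t)=\lambda_{E(t)}$ and $\mu(t)=\mu_{E(t)}$, where $E$ is stationary on the whole line. Given $E$, the \emph{service epochs} form a Poisson process of intensity $\mu(t)$. At each epoch the oldest customer present, if any, completes service. Suppose that the patience times are i.i.d., and put $y(t)=\Prob[\tau>t]$ and $y(\infty)=\Prob[\tau=\infty]$.

The system is \emph{monotone}: adding customers, increasing patience times or deleting service epochs can only enlarge the set of customers present. Indeed, an inclusion between two sets of customers is preserved when the oldest member of each is removed. As in \cite{Loynes}, we define the stationary system as the increasing limit of the systems started empty at time $-n$.

Consider an infinitely patient virtual customer arriving at time $0$. The \emph{offered sojourn time} $S$ is the first service epoch after $0$ that finds no customer who arrived before $0$. It is the increasing limit of its values $S^{(n)}$ in the systems started at $-n$. An arriving customer evaluates $S$ under the Palm expectation $\E^0[Z]=\E[\lambda(0)Z]/\bar\lambda$. We call the patience distribution \emph{stable} if $\bar\lambda y(\infty)<\bar\mu$.

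\begin{lemma}
\label{lem:stable}
If the patience distribution is not stable, then $S=\infty$ a.s. If it is stable, then $\E^0S<\infty$, and a.s.\ the system is empty at arbitrarily remote past times. If patience distributions converge weakly on $[0,\infty]$, the systems can be coupled so that $S_k\to S$ a.s. When the limit is stable, the $S_k$ with large $k$ have a common integrable bound.
\end{lemma}
\noindent {\bf Proof:}
In the unstable case, the infinitely patient customers alone form a Markov-modulated M/M/1 queue that is not positive recurrent. Its length at time $0$ tends to infinity with $n$, so $S=\infty$ by monotonicity.

In the stable case, choose a continuity point $N$ of $y$ and a number $q$ with $y(N)<q<\bar\mu/\bar\lambda$. Our system is dominated by one in which the patience is infinite with probability $\min\{q,1\}$ and equals $N$ otherwise. In the latter, customers older than $N$ are served first, so their number at time $0$ is at most
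$$
\sup_{u\ge0}\bigl(\#\{\text{arrivals in }(-u-N,-N]\text{ with }\tau=\infty\}-\#\{\text{epochs in }(-u,0]\}\bigr).
$$
Both counts are Markov-modulated Poisson, and the first has the smaller rate. By Chernoff bounds, the supremum has a geometrically decaying tail. Hence the number $L$ of customers present at time $0$ has a finite mean. So does the offered sojourn time, which is at most the time of the $(L+1)$-th epoch. With positive probability, $(0,1]$ contains at least $L$ epochs and no arrival. By ergodicity, the dominating system is empty at arbitrarily remote past times.

For a convergent sequence, generate each customer's patience times from one uniform variable, so that they converge a.s. Almost surely no deadline coincides with a service epoch. Thus, for each $n$, we have $S_k^{(n)}=S^{(n)}$ for all large $k$. This gives $\liminf S_k\ge S$, which settles the unstable case. In the stable case, the system constructed above dominates all those with large $k$. They are all empty whenever it is, so $S_k=S_k^{(n)}$ for one random $n$ that does not depend on $k$. \hfill $\Box$

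\medskip

The expected utility of type $\gamma$, in units of $R$, is
$$
U_\gamma(\tau)=\Prob^0[S\le\tau,\ S<\infty]-\gamma\,\E^0[\min\{S,\tau\}].
$$
An \emph{equilibrium} is a joint distribution of $(\gamma,\tau)$, with first marginal $\Phi$, under which $\tau$ a.s.\ maximizes the function $U_\gamma$ generated by the second marginal. Every equilibrium is stable, since everyone would balk if $S=\infty$. The \emph{throughput} $\theta$ is the rate of completed services.

In a stable system, let $I(t)$ indicate that at time $t$ the virtual customer is present and no earlier customer is. Then $S$ has the Palm density $g(t)=\E^0[\mu(t)I(t)]$. It is continuous, because $\mu(t)I(t)$ is bounded and a.s.\ has no jump at a given time. With $\bF(t)=\Prob^0[S>t]>0$ and the hazard rate $H=g/\bF$, we have
\begin{equation}
\label{eq:Uprime}
U_\gamma'(t)=\bF(t)\bigl(H(t)-\gamma\bigr).
\end{equation}

\subsection{General case: existence of equilibria and their throughput}

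\begin{theorem}
\label{thm:bound}
An equilibrium exists. Let $\lambda_{min}=\min_i\lambda_i$. In every equilibrium, and for every $\gamma>0$,
\begin{equation}
\label{eq:bound}
\theta\ \ge\ \sum_i\pi_i\min\{\lambda_{min}\Phi(\gamma),\,\mu_i-\gamma\}-\gamma\left(\frac{\bar\lambda}{\lambda_{min}}-1\right).
\end{equation}
\end{theorem}
\noindent {\bf Proof:}
For existence we follow \cite{MasColell}. The joint distributions $\nu$ with first marginal $\Phi$ form a convex, weakly compact set. By Lemma~\ref{lem:stable}, the bounded function $\exp U_\gamma(\tau;\nu)$ is jointly continuous in $(\gamma,\tau,\nu)$, where $e^{-\infty}=0$. Associate with $\nu$ the set of those $\nu'$ that maximize $\int\exp U_\gamma(\tau;\nu)\,d\nu'$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point \cite{Glicksberg}. The smallest best response is measurable in $\gamma$. Hence a maximizing $\nu'$ is concentrated on best responses, and the fixed point is an equilibrium.

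Now fix an equilibrium and let $T=\inf\{t\ge0:H(t)\le\gamma\}$. By (\ref{eq:Uprime}), all types not exceeding $\gamma$ have patience at least $T$. If $T=\infty$, they are all served, so $\theta\ge\bar\lambda\Phi(\gamma)$ and (\ref{eq:bound}) holds.

Let $T<\infty$. Customers served within time $T$ of their arrival depart at a rate of at least $\Phi(\gamma)\E[\lambda(0);S\le T]$. An epoch serves a customer older than $T$ exactly when such a customer is present. At time $T$, the indicator of this event is ${\bf 1}_{\{S>T\}}-I(T)$. By stationarity,
$$
\theta\ \ge\ \Phi(\gamma)\,\E[\lambda(0);S\le T]+\E[\mu(T);S>T]-\E[\mu(T)I(T)].
$$
Since $H(T)\le\gamma$,
$$
\lambda_{min}\,\E[\mu(T)I(T)]\le\E[\lambda(0)\mu(T)I(T)]\le\gamma\,\E[\lambda(0);S>T].
$$
Combining the two inequalities yields
$$
\theta\ \ge\ \E\bigl[\lambda_{min}\Phi(\gamma){\bf 1}_{\{S\le T\}}+(\mu(T)-\gamma){\bf 1}_{\{S>T\}}\bigr]-\gamma\,\E\left[\frac{\lambda(0)}{\lambda_{min}}-1\right],
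$$
and (\ref{eq:bound}) follows because $E(T)$ has distribution $\pi$. \hfill $\Box$

\medskip

For a constant arrival rate $\lambda$ and identical customers with $\gamma\le\min_i\mu_i$, the bound reads $\theta\ge\sum_i\pi_i\min\{\lambda,\mu_i-\gamma\}$. By \cite[Section~4.2]{AY}, this is the throughput under very slow transitions when customers \emph{observe} the phase but cannot renege. Uninformed customers who can renege achieve at least as much, at every speed of the environment.

\subsection{General case: balking entails reneging}

From now on, $\lambda_i=\lambda$ for all $i$. Fix a stable patience distribution and put $x(t)=\lambda y(t)$, a nonincreasing right-continuous function. Since $g(0)$ is the rate of epochs that find the system empty,
\begin{equation}
\label{eq:H0}
H(0)=g(0)=\bar\mu-\theta>0.
\end{equation}
Define
$$
\bF_i(t)=\Prob[S>t,\ E(t)=i],\qquad h_i(t)=\Prob[I(t)=1,\ E(t)=i],
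$$
and $f_i=-\bF_i'$. The functions $h_i$ are continuous for the same reason as $g$. Balancing phase transitions and service completions gives
\begin{equation}
\label{eq:f}
f_i=\mu_ih_i-\sum_j\bF_jA_{ji},\qquad \bF_i(0)=\pi_i .
\end{equation}
In particular, $g=\sum_if_i=\sum_i\mu_ih_i$. By stationarity, $\bF_i(t)$ is the probability that $E(0)=i$ and that a virtual customer who arrived at $-t$ is present at time $0$. Under FCFS this event shrinks as $t$ grows, so $f_i\ge0$.

Next, $\bF_i(t)-h_i(t)$ is the probability that the phase is $i$ and the customer in service is older than $t$. A customer of age $u$ is in service if and only if the patience exceeds $u$ and a virtual customer of that age would be in service. Summing over the Poisson arrivals, we obtain $\bF_i(t)-h_i(t)=\int_t^\infty x(u)h_i(u)\,du$. Hence
\begin{equation}
\label{eq:h}
h_i'=xh_i-f_i .
\end{equation}
The functions differentiated below are locally Lipschitz, and at a jump of $x$ a prime denotes the right derivative. For a single phase, equations of this kind are classical \cite{BH}.

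\begin{theorem}
\label{thm:renege}
Let the arrival rate be constant, let the $\mu_i$ not be all equal, and let the support of $\Phi$ be a point or an interval. In every equilibrium with $0<\Prob[\tau=0]<1$, we have $\Prob[0<\tau<\infty]>0$.
\end{theorem}
\noindent {\bf Proof:}
Suppose not. Then $x$ is a positive constant and $\theta=x$. By (\ref{eq:Uprime}) and (\ref{eq:H0}), the types that balk satisfy $\gamma\ge\bar\mu-x$. A type that stays has $U_\gamma(\infty)\ge U_\gamma(t)$, that is, $\bF(t)\ge\gamma\int_t^\infty\bF$ for all $t$. Therefore the essential supremum $\gamma_1$ of these types is finite, and $\int_t^\infty\bF=O(e^{-\gamma_1t})$.

For $0<\zeta<\gamma_1$, let a hat denote integration against $e^{\zeta t}dt$ over $(0,\infty)$. Integration by parts and (\ref{eq:h}) give
$$
\hat f_i=\pi_i+\zeta\hat{\bF}_i>0,\qquad(\zeta+x)\hat h_i=\hat f_i-h_i(0).
$$
Substituting into (\ref{eq:f}) and using $\pi A=0$, we find that the row vector $\hat f$ satisfies
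$$
\hat f\,\bigl(A+\mathrm{diag}(a_i)\bigr)\le0,\qquad a_i=\zeta\left(1-\frac{\mu_i}{\zeta+x}\right).
$$
So the Perron eigenvalue $\chi$ of $A+\mathrm{diag}(a_i)$ is nonpositive. By continuity, this also holds for $\zeta=\gamma_1$. If $v>0$ is the corresponding right eigenvector, then
$$
\chi-\sum_i\pi_ia_i=\sum_{i\ne j}\pi_iA_{ij}\left(\frac{v_j}{v_i}-1\right)>\sum_{i\ne j}\pi_iA_{ij}\log\frac{v_j}{v_i}=0 .
$$
The inequality is strict because $v$ cannot be constant when the $a_i$ are not. Thus $\sum_i\pi_ia_i<0$, which means $\gamma_1<\bar\mu-x$. Then $\Phi$ has mass on both sides of the interval $(\gamma_1,\bar\mu-x)$ and none inside it, a contradiction. \hfill $\Box$

\medskip

In particular, when $\lambda_1=\lambda_2$ and $\mu_1\ne\mu_2$, no mixed equilibrium of the fully unobservable game in \cite{AY} remains an equilibrium once reneging is allowed.

\section{Two-phase case: arbitrary distribution of types}

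Now let there be two phases, with $0\le\mu_1<\mu_2$, and let $\eta_i>0$ be the rate of leaving phase $i$. Put $\eta=\eta_1+\eta_2$ and $\Delta=\mu_2-\mu_1$, so that $\pi_1=\eta_2/\eta$. Define
$$
\kappa(\alpha)=\mu_2-\Delta\alpha,\qquad\varphi(\alpha)=\Delta\alpha(1-\alpha)-\eta(\alpha-\pi_1).
$$
By (\ref{eq:h}), $g'=xg-\mu_1f_1-\mu_2f_2\ge-\mu_2g$, so $g>0$. We can therefore introduce three functions with values in $[0,1]$:
$$
p=\frac{\bF_1}{\bF},\qquad\alpha=\frac{f_1}{g},\qquad\beta=\frac{\mu_1h_1}{g}.
$$
Here $p(t)$ is the probability that a customer who has waited for time $t$ assigns to the slow phase. Equation (\ref{eq:f}) becomes
\begin{equation}
\label{eq:link}
H(\alpha-\beta)=\eta(p-\pi_1),\qquad p(0)=\pi_1 .
\end{equation}
Differentiating, and using $f_1'=\mu_1h_1'-\eta_1f_1+\eta_2f_2$ and $g'=(x-\kappa(\alpha))g$, we obtain
\begin{align}
\alpha'&=\varphi(\alpha)-x(\alpha-\beta), & \beta'&=\kappa(\alpha)\beta-\mu_1\alpha,\label{eq:ab}\\
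p'&=H(p-\alpha), & H'&=H\bigl(H+x-\kappa(\alpha)\bigr).\label{eq:pH}
\end{align}
Note also that $H\le\mu_2$, since $h_i\le\bF_i$.

\subsection{Two-phase case: monotonicity of beliefs and of the hazard rate}

We begin with a likelihood ratio property. It resembles the condition assumed in \cite[Proposition~2]{AY}, with the elapsed time in place of the queue length, but it holds whatever the other customers do.

\begin{lemma}
\label{lem:mlr}
For every stable patience distribution, $\alpha$ and $p$ are strictly increasing and $\beta$ is nondecreasing.
\end{lemma}
\noindent {\bf Proof:}
\emph{Step 1: $p\ge\pi_1$.} Run two copies of the environment backwards from time $0$, starting in phases $1$ and $2$, and let them coincide after they first meet. The first copy never has the larger service rate, so its service epochs can be taken to be a subset of those of the second. Use the same customers in both. By monotonicity, a virtual customer who arrived at $-t$ is at least as likely to be present at time $0$ given $E(0)=1$ as given $E(0)=2$. This means $p(t)\ge\pi_1$.

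By (\ref{eq:link}), it follows that $\alpha\ge\beta$, with equality at $t=0$. Also $p'(0)\ge0$, so $\alpha(0)\le\pi_1$.

\emph{Step 2: $\beta'\ge0$.} If $\mu_1=0$, then $\beta\equiv0$. Let $\mu_1>0$, and put $b(\alpha)=\mu_1\alpha/\kappa(\alpha)$ and $r=\beta-b(\alpha)$. Then $b'>0$, and (\ref{eq:ab}) gives
$$
\beta'=\kappa(\alpha)r,\qquad\alpha'=G(\alpha,x)+xr,
$$
where
$$
G(\alpha,x)=\Delta\alpha(1-\alpha)\left(1-\frac{x}{\kappa(\alpha)}\right)-\eta(\alpha-\pi_1).
$$
In particular, $r'=-b'(\alpha)G(\alpha,x)$ wherever $r=0$. We have $G(0,x)>0>G(1,x)$, and
$$
\frac{G(\alpha,x)}{\alpha(1-\alpha)}=\Delta\left(1-\frac{x}{\kappa(\alpha)}\right)+\frac{\eta_2}{\alpha}-\frac{\eta_1}{1-\alpha}
$$
is strictly decreasing in $\alpha\in(0,1)$ and in $x\ge0$. Hence
\begin{equation}
\label{eq:G}
G(\alpha_1,x_1)\ge0,\quad\alpha_2<\alpha_1,\quad x_2\le x_1\quad\Longrightarrow\quad G(\alpha_2,x_2)>0 .
\end{equation}

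Since $h_1(0)>0$, we have $0<\alpha(0)=\beta(0)<1$, and so $r(0)>0$. Suppose that $r<0$ on a maximal interval $(t_1,t_2)$. Then $r(t_1)=0$ and $r'(t_1)\le0$, so $G(\alpha(t_1),x(t_1))\ge0$. Moreover, $\beta$ strictly decreases on this interval.

If $t_2<\infty$, then $b(\alpha(t_2))=\beta(t_2)<\beta(t_1)=b(\alpha(t_1))$, so $\alpha(t_2)<\alpha(t_1)$. By (\ref{eq:G}), $G(\alpha(t_2),x(t_2-))>0$. The left derivative of $r$ at $t_2$ is then negative, so $r>0$ just before $t_2$, a contradiction.

If $t_2=\infty$, then $\beta$ converges. As $\beta'$ is Lipschitz, $\beta'\to0$ and $r\to0$. Thus $\alpha$ has a limit smaller than $\alpha(t_1)$. By (\ref{eq:G}), $\alpha'$ has a positive limit, which is impossible.

\emph{Step 3: $\alpha'>0$.} By Step~1, $\alpha'(0)=\varphi(\alpha(0))>0$. By (\ref{eq:ab}), $\alpha'$ has locally bounded variation and, as measures,
$$
d\alpha'=(\varphi'(\alpha)-x)\,\alpha'\,dt+x\beta'\,dt+(\alpha-\beta)(-dx).
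$$
The last two terms are nonnegative by Steps~1 and~2. Therefore
$$
\alpha'(t)\ge\alpha'(0)\exp\int_0^t(\varphi'(\alpha)-x)\,du>0 .
$$
Finally, $p(t)=\int_t^\infty\alpha g\,\big/\int_t^\infty g>\alpha(t)$, so $p'>0$ by (\ref{eq:pH}). \hfill $\Box$

\medskip

A long wait is thus evidence of the slow phase. It also gives the customers ahead time to leave, so $H$ itself need not be monotone. In equilibrium, however, the second effect never prevails.

\begin{proposition}
\label{prop:dfr}
In every equilibrium, $H$ is nonincreasing and
\begin{equation}
\label{eq:response}
\lambda\Phi(H(t)-)\le x(t)\le\lambda\Phi(H(t)),\qquad t\ge0 .
\end{equation}
\end{proposition}
\noindent {\bf Proof:}
The function $m=H+x-\kappa(\alpha)$ is right-continuous and $H'=Hm$. Suppose that $m(t_0)>0$, and let $t_1=\inf\{t>t_0:m(t)\le0\}>t_0$. Then $H$ strictly increases on $[t_0,t_1)$.

No finite $t\in(t_0,t_1]$ is optimal for any type $\gamma$. Indeed, optimality requires $H(t)=\gamma$, and then $U_\gamma'<0$ just before $t$. So $x$ is constant at all finite points of $[t_0,t_1]$, and by Lemma~\ref{lem:mlr} we have $m\ge m(t_0)$ there. By right-continuity, $t_1$ cannot be finite. Hence $H'\ge m(t_0)H$ on $[t_0,\infty)$, which contradicts $H\le\mu_2$.

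Thus $H$ is nonincreasing. By (\ref{eq:Uprime}), types $\gamma<H(t)$ choose $\tau>t$ and types $\gamma>H(t)$ choose $\tau\le t$. This is (\ref{eq:response}). \hfill $\Box$

\medskip

The proposition does not extend to three phases. Let the environment cycle through three phases at unit rate, with service rates $0,0,\mu$. As $\lambda\to0$ and then $\mu\to\infty$, the function $\bF(t)$ tends to $(2+t)e^{-t}/3$ for $t>0$, whatever the strategies. This limit is strictly log-concave, whereas a nonincreasing $H$ makes $\bF$ log-convex.

\subsection{Two-phase case: uniqueness of the equilibrium}

In equilibrium all five functions $p,\alpha,\beta,H,x$ are monotone and bounded. We denote their limits by the subscript $\infty$.

\begin{lemma}
\label{lem:limit}
The limits are the same in all equilibria. They satisfy $H_\infty>0$ and $p_\infty=\alpha_\infty>\beta_\infty$, and, with $\kappa_\infty=\kappa(\alpha_\infty)>0$,
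\begin{equation}
\label{eq:saddle}
H_\infty(\kappa_\infty-\mu_1)<\eta\kappa_\infty .
\end{equation}
\end{lemma}
\noindent {\bf Proof:}
Since $p_\infty>\pi_1$, (\ref{eq:link}) gives $H_\infty>0$ and $\alpha_\infty>\beta_\infty$. The right-hand sides of (\ref{eq:ab}) and (\ref{eq:pH}) converge, so their limits vanish. Thus $p_\infty=\alpha_\infty$ and $\varphi(\alpha_\infty)\ge0$, whence $\pi_1<\alpha_\infty<1$ and $\kappa_\infty>0$. Together with (\ref{eq:link}), the same limits give
$$
\beta_\infty=\frac{\mu_1\alpha_\infty}{\kappa_\infty},\qquad
H_\infty=\frac{\eta}{\Delta}\cdot\frac{\alpha_\infty-\pi_1}{\alpha_\infty}\cdot\frac{\kappa_\infty}{1-\alpha_\infty},\qquad
x_\infty=\kappa_\infty-H_\infty .
$$
Inequality (\ref{eq:saddle}) follows from $\Delta(1-\alpha_\infty)=\kappa_\infty-\mu_1$.

Since $\kappa(\alpha)/(1-\alpha)=\mu_2+\mu_1\alpha/(1-\alpha)$, these formulas make $H_\infty$ strictly increasing and $x_\infty$ strictly decreasing in $\alpha_\infty$. On the other hand, (\ref{eq:response}) gives $\lambda\Phi(H_\infty-)\le x_\infty\le\lambda\Phi(H_\infty)$, so a larger $H_\infty$ cannot come with a smaller $x_\infty$. Only one value of $\alpha_\infty$ is therefore possible. \hfill $\Box$

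\medskip

It remains to show that only one equilibrium trajectory approaches this limit. Since $\Phi$ is arbitrary, the system cannot be linearized. We use instead that it preserves an order in reversed time, as competitive systems do \cite{Smith}, together with a contraction argument in the spirit of Birkhoff \cite{Birkhoff}.

\begin{theorem}
\label{thm:unique}
For two phases with a common arrival rate and $0\le\mu_1<\mu_2$, there is exactly one equilibrium, for all $\eta_1,\eta_2>0$ and every $\Phi$.
\end{theorem}
\noindent {\bf Proof:}
Existence is part of Theorem~\ref{thm:bound}. We write the proof of uniqueness for $\mu_1>0$. If $\mu_1=0$, then $\beta\equiv0$, and the same proof applies with the coordinate $\beta$ deleted.

Put $J=-\log H$. By (\ref{eq:link}), $\alpha=\beta+\eta(p-\pi_1)e^J$, and
\begin{equation}
\label{eq:system}
p'=H(p-\beta)-\eta(p-\pi_1),\qquad\beta'=\kappa(\alpha)\beta-\mu_1\alpha,\qquad J'=\kappa(\alpha)-H-x .
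\end{equation}
Apart from the term $-x$, the right-hand side is smooth in $(p,\beta,J)$. With $\omega=\mu_1+\Delta\beta$, its Jacobian is
$$
\left[\begin{array}{ccc}
H-\eta & -H & -H(p-\beta)\\
-\omega\eta/H\ & \ \kappa(\alpha)-\omega\ & -\omega(\alpha-\beta)\\
-\Delta\eta/H & -\Delta & \ H-\Delta(\alpha-\beta)
\end{array}\right].
$$
By Lemma~\ref{lem:limit}, all off-diagonal entries are negative at the limit point. There, the upper left $2\times2$ block has determinant $H_\infty(\kappa_\infty-\omega)-\eta\kappa_\infty$, which is negative by (\ref{eq:saddle}) and $\omega\ge\mu_1$. Hence the negative of this block has a Perron eigenvalue $\varrho>0$, with a positive left eigenvector $(\ell_1,\ell_2)$. (For $\mu_1=0$ the block is $1\times1$, and $\varrho=\eta-H_\infty>0$ by (\ref{eq:saddle}).)

We pass to the coordinates $u=(p,\beta,J+\varepsilon p)$, in which (\ref{eq:system}) reads
$$
u'=W(u)-xe_3 ,
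$$
with $W$ smooth and $e_3$ the last unit vector. Fix $\varepsilon>0$ so small that the off-diagonal entries of the Jacobian of $W$ are still negative at $u_\infty$. For any two points $u,\tilde u$ in a small ball around $u_\infty$, we then have
\begin{equation}
\label{eq:K}
W(u)-W(\tilde u)=K(\tilde u-u),\qquad|K_{ij}|\le C,\qquad K_{ij}\ge c\quad(i\ne j).
\end{equation}
Here and below, $c$ and $C$ are positive constants that do not depend on time and may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$, inequalities between vectors are componentwise, $|\cdot|$ is the sum norm, and $\ones$ is the vector of ones.

Let $u$ and $\tilde u$ be the trajectories of two equilibria. Both are nondecreasing and tend to $u_\infty$. In Steps~1--3, all times are taken sufficiently large.

\emph{Step 1: behaviour near the limit.} Let $w=u_\infty-u\ge0$ and $\Lambda=\ell_1w_1+\ell_2w_2$. Note that $w_1>0$. We claim that
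\begin{equation}
\label{eq:tail}
|u'|\le C|w|,\qquad w_i\asymp|w|\quad(i=1,2,3),\qquad-\Lambda'\ge\tfrac12\varrho\Lambda .
\end{equation}
By (\ref{eq:K}), $0\le u'=Kw-(x-x_\infty)e_3\le Kw$, which gives the first estimate. It follows that $|w|\ge c|w(t)|$ on $[t,t+1]$. For $i=1,2$ we have $-w_i'\ge c|w|-Cw_i$. Integration over $[t,t+1]$ gives $w_i(t)\ge c|w(t)|-Cw_i(t)$. Since also $w_3\ge\varepsilon w_1$, the second estimate follows.

For the third, subtract the limiting values in the first two equations of (\ref{eq:system}). The contribution of $J_\infty-J$ is nonnegative. The matrix multiplying $(w_1,w_2)$ tends to the negative of the block above. Multiplication by $(\ell_1,\ell_2)$ proves the claim. The same estimates hold for $\tilde w$ and $\tilde\Lambda$.

\emph{Step 2: comparison in reversed time.} Let $d(s)=\tilde u(T-s)-u(t-s)$ for $0\le s\le1$. We claim that
\begin{equation}
\label{eq:harnack}
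d(0)\ge0\quad\Longrightarrow\quad d(1)\ge c\,\bigl(d_1(0)+d_2(0)\bigr)\ones .
\end{equation}
By (\ref{eq:K}), $d'=Kd+(\tilde x-x)e_3$. If $d_3<\varepsilon d_1$, then $\tilde H>H$, and so $\tilde x\ge x$ by (\ref{eq:response}). Put $k=\min\{d_3,\varepsilon d_1\}$. Since $d_3\ge k$,
$$
d_i'\ge K_{i1}d_1+K_{i2}d_2+K_{i3}k,\qquad i=1,2 .
$$
Moreover, almost everywhere,
$$
k'\ge\left\{\begin{array}{ll}
K_{31}d_1+K_{32}d_2+K_{33}k, & \quad d_3<\varepsilon d_1,\\[2pt]
\varepsilon d_1+\varepsilon K_{12}d_2+(K_{11}+\varepsilon K_{13}-1)k, & \quad d_3\ge\varepsilon d_1 .
\end{array}\right.
$$
In the second line we used $k=\varepsilon d_1$ and $k'=\varepsilon d_1'$. Thus $z=(d_1,d_2,k)$ satisfies $z'\ge\hat K(s)z$, where $\hat K$ is bounded and has off-diagonal entries at least $c$. The transition matrices of $\hat K$ are nonnegative, and the one over $[0,1]$ has all entries bounded below by a positive constant. If $d(0)\ge0$, then $z(0)\ge0$, and so $d(1)\ge z(1)\ge c|z(0)|\ones$. This proves (\ref{eq:harnack}). By symmetry, it also holds for $-d$.

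\emph{Step 3: the trajectories meet.} Let $T^+(t)$ be the first time at which $\tilde u\ge u(t)$, and $T^-(t)$ the last time at which $\tilde u\le u(t)$. All coordinates of $w$ and $\tilde w$ are positive, so both times are finite and tend to infinity with $t$. Since $\tilde p$ is strictly increasing, $D(t)=T^+(t)-T^-(t)\ge0$.

At each of the times $T^\pm$, some coordinate of $\tilde w$ equals the same coordinate of $w(t)$. By (\ref{eq:tail}), it follows that $|\tilde w|\asymp|w(t)|$ throughout $[T^--1,T^+]$. The exponential decay of $\tilde\Lambda$ then gives
$$
D(t)\le C,\qquad\tilde\Lambda(T^-)-\tilde\Lambda(T^+)\ge cD(t)|w(t)| .
$$
The nonnegative vectors $\tilde u(T^+)-u(t)$ and $u(t)-\tilde u(T^-)$ add up to $\tilde w(T^-)-\tilde w(T^+)$. So, for one of them, the sum of the first two coordinates is at least $cD(t)|w(t)|$. Suppose that it is the first. By Step~2,
$$
\tilde u(T^+-1)\ge u(t-1)+cD(t)|w(t)|\,\ones,\qquad\tilde u(T^--1)\le u(t-1).
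$$
Since $|\tilde u'|\le C|w(t)|$ on $[T^--1,T^+]$, there is a constant $\delta\in(0,1)$ such that $\tilde u(T^+-1-\delta D(t))\ge u(t-1)$. If it is the second vector, we obtain in the same way $\tilde u(T^--1+\delta D(t))\le u(t-1)\le\tilde u(T^+-1)$. In both cases,
$$
D(t-1)\le(1-\delta)D(t).
$$
Hence $D(t)\le(1-\delta)^nD(t+n)\le C(1-\delta)^n$ for all $n$, and $D(t)=0$. Thus, for every large $t$, there is $T$ with $\tilde u(T)=u(t)$.

\emph{Step 4: the trajectories coincide.} For such $t$ and $T$, let $\xi(s)$ be the squared Euclidean distance between $(\tilde p,\tilde\beta,\tilde J)(T-s)$ and $(p,\beta,J)(t-s)$. Both trajectories are bounded. By (\ref{eq:system}) and (\ref{eq:response}),
$$
\xi'\le C\xi+2(\tilde x-x)(\tilde J-J)\le C\xi,\qquad\xi(0)=0 .
$$
So $\xi=0$ up to $s=\min\{t,T\}$. Both $p$ and $\tilde p$ equal $\pi_1$ only at time $0$, which forces $T=t$. As $t$ is arbitrarily large, $u=\tilde u$, and the last equation of (\ref{eq:system}) gives $x=\tilde x$.

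Finally, since $H$ is nonincreasing, a larger type never chooses a larger patience. The joint distribution of $(\gamma,\tau)$ is therefore determined by its marginals. \hfill $\Box$

\section{Two-phase case: identical customers}

Now let all customers have the same type $\gamma=c_w/R$, as in \cite{AY}. If $\gamma\ge\bar\mu$, everyone balks. Otherwise we would have $\theta>0$, and so $H\le H(0)<\gamma$ by (\ref{eq:H0}), making it strictly better to balk. In the remaining case we obtain the following classification.

\begin{theorem}
\label{thm:identical}
Consider two phases with a common arrival rate $\lambda$, $0\le\mu_1<\mu_2$ and arbitrary $\eta_1,\eta_2>0$. Let all customers have type $\gamma<\bar\mu$. There are $T^*\in(0,\infty]$ and a function $x^*$, neither depending on $\lambda$, such that $x^*$ is positive, continuous and strictly decreasing on $[0,T^*)$ and vanishes afterwards. The number $\lambda^*=x^*(0)$ lies in $(\bar\mu-\gamma,\,\mu_2-\gamma]$, and:
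\begin{enumerate}
\item If $\lambda\ge\lambda^*$, then the equilibrium patience is given by $\Prob[\tau>t]=x^*(t)/\lambda$, and
\begin{equation}
\label{eq:exact}
\theta=\bar\mu-\frac{c_w}{R},\qquad\Prob[S>t]=e^{-\gamma t}\quad(0\le t<T^*).
\end{equation}
\item If $\lambda<\lambda^*$, then everyone joins, the expected utility is positive, and $\theta<\bar\mu-\gamma$.
\end{enumerate}
If $\gamma\le\mu_1$, then $T^*=\infty$.
\end{theorem}
\noindent {\bf Proof:}
Fix $\lambda_0>\mu_2$. Let $x^*$ be the equilibrium for this arrival rate and $T^*=\inf\{t:x^*(t)=0\}$. From $H'(0)\le0$ and (\ref{eq:pH}) we get $x^*(0)<\mu_2<\lambda_0$. So some customers balk and $H(0)\le\gamma$. If $H(0)<\gamma$, then everyone balks, and (\ref{eq:H0}) gives $H(0)=\bar\mu>\gamma$. Hence $H(0)=\gamma$, $\theta=\bar\mu-\gamma>0$ and $T^*>0$.

For $t<T^*$, (\ref{eq:response}) gives $H(t)\ge\gamma$, and so $H(t)=\gamma$. This proves (\ref{eq:exact}) for $\lambda_0$. By (\ref{eq:pH}),
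\begin{equation}
\label{eq:xstar}
x^*(t)=\kappa(\alpha(t))-\gamma,\qquad t<T^* .
\end{equation}
This function is continuous, strictly decreasing by Lemma~\ref{lem:mlr}, and at most $\mu_2-\gamma$. Some of the customers who join renege, so $\lambda^*>\theta$. If $T^*<\infty$, then $h_i(T^*)=\bF_i(T^*)$, whence
\begin{equation}
\label{eq:Tstar}
\gamma=H(T^*)=\kappa(p(T^*))>\mu_1 .
\end{equation}

The distribution of $S$ depends on $\lambda$ and $y$ only through $x=\lambda y$. Thus an equilibrium $x$ in which balking is optimal is also an equilibrium for every arrival rate not smaller than $x(0)$. Together with Theorem~\ref{thm:unique}, this proves case~1.

Let $\lambda<\lambda^*$. If $H(0)\le\gamma$, then balking is optimal, and the same observation gives $x=x^*$, contradicting $x(0)\le\lambda$. So $H(0)>\gamma$, and case~2 follows from (\ref{eq:Uprime}) and (\ref{eq:H0}). \hfill $\Box$

\medskip

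The throughput formula that \cite{AY} obtains in the limit of rapid oscillations is thus exact at all switching rates when reneging is allowed and $\lambda\ge\lambda^*$. The condition $\lambda\ge\mu_2-\gamma$ is always sufficient. For an unreliable server, $x^*$ is explicit.

\begin{corollary}
\label{cor:unreliable}
In Theorem~\ref{thm:identical}, let $\mu_1=0$ and $\psi(t)=\int_0^te^{(\gamma-\eta)s}ds$. Then $\lambda^*=\mu_2-\gamma$ and
$$
x^*(t)=\mu_2-\gamma-\mu_2\eta_2\,\psi(t),\qquad t<T^*,
$$
where $T^*$ is the solution of $\psi(t)=(\bar\mu-\gamma)/(\mu_2\pi_1\gamma)$, and $T^*=\infty$ if there is none.
\end{corollary}
\noindent {\bf Proof:}
On $[0,T^*)$ we have $H=\gamma$ and $\beta=0$, so $p'=\gamma p-\eta(p-\pi_1)$. Hence $p=\pi_1(1+\gamma\psi)$, and $\alpha=\eta_2\psi$ by (\ref{eq:link}). Substitution into (\ref{eq:xstar}) gives $x^*$. For $t<T^*$ we have $h_2(t)<\bF_2(t)$, that is, $\gamma<\mu_2(1-p(t))$. By (\ref{eq:Tstar}), equality holds at $T^*$ if it is finite. \hfill $\Box$

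\medskip

In this regime, customers join at the rate that they would choose if the server never failed. When $T^*=\infty$, a finite positive patience is exponentially distributed with parameter $\eta-\gamma$. Exponential patience, usually an assumption, appears here as an equilibrium outcome.

\section{Numerical example}

Take $\mu_1=0$, $\mu_2=10$, $c_w=R=1$ and $\lambda=10$. Let $\eta_1=0.9\eta$ and $\eta_2=0.1\eta$, so that $\pi_1=0.1$ and $\bar\mu=9$ for every $\eta$.

Without reneging, the mean sojourn time at joining rate $x$ is $(1+\mu_2\pi_1/\eta)/(\bar\mu-x)$; see \cite{AN}. The equilibrium throughput is then $\max\{0,\,8-1/\eta\}$, and nobody joins if $\eta\le1/8$. With reneging, Theorem~\ref{thm:identical} and Corollary~\ref{cor:unreliable} give the joining probability $0.9$ and the throughput $8$ for every $\eta$. Only the patience distribution changes:
\begin{center}
\begin{tabular}{c|c|c|c|c}
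$\eta$ & $x^*(t)$, $t<T^*$ & $T^*$ & \ $\theta$ with reneging\ & \ $\theta$ without reneging\\ \hline
$2$ & $7+2e^{-t}$ & $\infty$ & $8$ & $7.5$\\
$1$ & $9-t$ & $8$ & $8$ & $7$\\
\ $0.1$\ & \ $(82-e^{0.9t})/9$\ & \ $\approx2.34$\ & $8$ & $0$
\end{tabular}
\end{center}
In each row, direct integration confirms that $\int_0^{T^*}x^*(t)e^{-t}dt=8$. In the last two rows, a positive fraction of the customers choose the patience $T^*$ itself.

\section{Conclusion}

Allowing customers to renege changes the fully unobservable game in a random environment substantially. For any number of phases, the equilibrium throughput has a lower bound independent of the speed of the environment. For two phases with a common arrival rate, the equilibrium is unique at all switching rates, and identical customers with sufficient demand attain exactly the throughput of the averaged queue. We have not proved uniqueness for $\lambda_1\ne\lambda_2$ or for more than two phases. Proposition~\ref{prop:dfr} fails for a cyclic environment with three phases, and we do not know whether it holds for birth-and-death environments with ordered service rates.

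\end{document}
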